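# Extreme neurons decide when the NTK approximation is valid

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the neural tangent kernel (NTK) approximation lasts for two-layer softplus, SiLU and GELU networks with Gaussian initialization. At width $m$ in the NTK parametrization, the bound of Boix-Adserà and Littwin reaches time $T\approx\sqrt m$, while typical weights barely move until $T\approx m$. For inputs on a sphere of fixed dimension, we show that the threshold is $T=m^\gamma$, where $\gamma=0.5864\ldots$ for softplus and SiLU and $\gamma=0.5417\ldots$ for GELU. Below this threshold, the approximation holds for all datasets simultaneously. Above it, a few neurons of extreme initial norm can escape, and the network starts to learn polynomially earlier than its linearization. In dimension $\log m$ or more, the exponent for softplus and SiLU drops to exactly $1/2$.

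## 1 Introduction

The NTK approximation [JGH18] replaces a network by its linearization at initialization, which turns training into a kernel method. For a fixed training time, it becomes exact as the width grows. Difficult targets need long training times, however, so one wants to know how long it remains accurate. Boix-Adserà and Littwin [BL23] answered this for the worst smooth model. Their extremal example has one parameter and is tuned to the training time, which leaves open the question:

> *How long does the NTK approximation last for a randomly initialized network, and what ends it?*

### 1.1 Lazy training of two-layer networks

**The rescaled model.** Let $P$ be a probability measure on $\mathbb S^{d-1}$, $d\ge2$, such as the empirical measure of a training set. Write $\|\cdot\|$ for the norm of $L^2(P)$. The target $y$ satisfies $\|y\|\le1$, and the loss is $R(f)=\frac12\|y-f\|^2$.

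A neuron $\theta=(a,w)\in\mathbb R^{1+d}$ computes $\phi_\theta(x)=a\,\sigma(\langle w,x\rangle)$. The activation $\sigma(z)$ is softplus $\log(1+e^z)$, SiLU $z/(1+e^{-z})$, or GELU $z\Phi(z)$. We draw $\theta_1(0),\dots,\theta_m(0)$ independently from $N(0,I_{d+1})$ and train both layers:
$$f_t=\frac\alpha m\sum_{i=1}^m\big(\phi_{\theta_i(t)}-\phi_{\theta_i(0)}\big),\qquad \dot\theta_i=\frac1\alpha\nabla_\theta\langle y-f_t,\phi_\theta\rangle\Big|_{\theta=\theta_i}.$$
This is the lazy gradient flow of [COB19] for the centered mean-field network. The choice $\alpha=\sqrt m$ gives ordinary gradient flow in the NTK parametrization.

**NTK approximation.** Define the normalized Jacobian $J_t$ and the tangent kernel $K_t$ by
$$J_t^*u=m^{-1/2}\big(\nabla_\theta\langle u,\phi_\theta\rangle|_{\theta=\theta_i(t)}\big)_{i\le m},\qquad K_t=J_tJ_t^*.$$
Then $\dot f_t=K_t(y-f_t)$. The linearized network solves $\dot{\bar f}_t=K_0(y-\bar f_t)$ with $\bar f_0=0$.

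**What is known.** The following result applies to any model $\alpha h$ with initial loss $R_0$.

**Proposition 1.1** ([BL23]). *If $Dh$ is Lipschitz in a ball of radius $\rho$ around the initialization and $T\le\alpha^2\rho^2/R_0$, then the linearization error at time $T$ is at most $6\,\mathrm{Lip}(Dh)R_0T/\alpha$. For every $\alpha$ and $T$, some quadratic model has error at least $\frac15\min(\mathrm{Lip}(Dh)R_0T/\alpha,\sqrt{R_0})$.*

For our networks, this bound takes the form $\|f_T-\bar f_T\|=O(T\log m/\alpha)$ in every dimension (see Section 3.1).

### 1.2 Our results

Unless stated otherwise, $m\to\infty$ and $\alpha=m^{\nu+o(1)}$ for a fixed $\nu\in(0,\frac12]$. We write "whp" for "with probability tending to one over the initialization." The activation enters through a sequence $\ell_k$ and a function $\Delta$. Put $\mu=\log(2+\sqrt3)$.

| Activation | $\ell_k$ | $\Delta(\tau)$ |
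|---|---|---|
| softplus, SiLU | $3(\pi^2k^2/2)^{1/3}$ | $(\tau/3)^{3/2}$ |
| GELU | $\mu k$ | $\frac12\int_0^{\tau/\mu}\operatorname{arsinh}u\,du$ |

Let $\gamma$ be the unique solution in $(0,1)$ of
$$\gamma=\nu+\Delta(\gamma).$$

**Theorem 1.2** (Validity below the threshold). *Let $d=o(\log m/\log\log m)$. There is $c>0$ such that, for every fixed $\tau<\gamma$, whp*
$$\sup_{t\le m^\tau}\|f_t-\bar f_t\|\le m^{-c}$$
*holds simultaneously for all $P$ and all $\|y\|\le1$. If $P$ is uniform, it also holds in the supremum norm.*

The next theorem shows that $\gamma$ is optimal, since its $\tau'$ tends to $\gamma$ as $\tau\downarrow\gamma$. It also describes how the approximation fails.

**Theorem 1.3** (Converse to Theorem 1.2). *Let $d=o(\log m/\log\log m)$ and let $P$ be uniform. Fix $\tau\in(\gamma,1)$ and put $\tau'=\nu+\Delta(\tau)$, so that $\gamma<\tau'<\tau$. Let $y$ be any deterministic unit-norm spherical harmonic of even degree $k$, where $\ell_k=(\tau+o(1))\log m$. There is $c>0$ such that, for every fixed $\varepsilon>0$, the following hold whp.*

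*(a) For all $t$, both $\|\bar f_t\|^2$ and $R(0)-R(\bar f_t)$ are at most $t\,m^{-\tau+o(1)}$. Also, $\|f_t\|\le m^{-c}$ for $t\le m^{\tau'-\varepsilon}$.*

*(b) At some time $t_1\le m^{\tau'+\varepsilon}$, a neuron has norm $m^{\Omega(1)}$, while all but $m^\varepsilon$ neurons have moved by $o(1)$.*

*(c) At some time $t_2\in[t_1,t_1+\alpha m^\varepsilon]$,*
$$R(0)-R(f_{t_2})\ge m^{-\varepsilon}\quad\text{and}\quad\|f_{t_2}-\bar f_{t_2}\|\ge m^{-\varepsilon},$$
*although $\|K_t-K_0\|\le m^{-c}$ for all $t\le t_2$.*

*(d) If $d=2$, then $\|f_t-\bar f_t\|_\infty\ge c$ and $\|f_t-\bar f_t\|\ge ck^{-1/2}$ at some $t\in[t_1,t_2]$.*

When the dimension or the width is larger, the condition $T\ll\alpha$ of [BL23] becomes the right one.

**Theorem 1.4** (Networks that attain Proposition 1.1).

*(a) Let $\sigma$ be softplus or SiLU and let $d\ge3\log m/\log\log m$. For every $\tau\in(\nu,1)$ there are deterministic $P$ and $y$ with the following property. For every $\varepsilon>0$, whp $\|\bar f_t\|^2\le t\,m^{-\tau+o(1)}$ for all $t$, whereas $\|f_T\|\ge R(0)-R(f_T)\ge m^{-\varepsilon}$ at $T=\alpha m^\varepsilon$.*

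*(b) Let $d=2$, let $P$ be uniform, and let $\alpha\to\infty$. For each of the three activations, there are a constant $c>0$, a width $m=\exp(\operatorname{polylog}\alpha)$ and a deterministic $y$ such that whp $\|f_t-\bar f_t\|\ge c$ at some $t\le\alpha\operatorname{polylog}\alpha$.*

**Comparison to [BL23].** For softplus and SiLU in fixed dimension, Theorems 1.2 and 1.3 replace the condition $\alpha\gg T$ by
$$\alpha\gg T\exp\left(-\sqrt{\frac{\log^3T}{27\log m}}\right).$$
This is necessary and sufficient, up to factors $m^{o(1)}$, for a polynomially small error on all data. The transition is abrupt, because $c$ in Theorem 1.2 does not degrade as $\tau\uparrow\gamma$.

The paper [BL23] ends by asking what the dynamics do just outside the lazy regime. Theorem 1.3 identifies the first event there for these networks.

### 1.3 Additional related literature

**Width and training time.** At fixed time, the finite-width expansions of [DG20, HY20] show that the kernel moves less than a Lipschitz bound suggests. Nguyen and Mücke [NM23] give sufficient widths for early-stopped regression under source conditions, with hidden weights initialized on a sphere. Theorem 1.2 needs no assumption on the target or on conditioning. We know of no earlier result that locates the threshold for these networks.

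**Spectral bias.** Inside the NTK regime, frequencies are learned at rates given by the kernel eigenvalues [CFW+21]. For our activations, these eigenvalues decay faster than any polynomial [HS25].

**Ideas that we use.** Regularized leverage and relative concentration of kernels come from the theory of random features [B17, RR17]. Chizat and Bach [CB18] used regions of parameter space in which neurons are trapped and grow. Edelman et al. [EGK+23] view width as a parallel search for lucky neurons when learning parities. The representation of the logistic law as a Gaussian scale mixture is from [AM74].

## 2 Application to spectral bias

For $\alpha=\sqrt m$, the equation for $\gamma$ gives the exponents in the abstract. Thus the critical width for training time $T$ is $T^{1.705\ldots}$ for softplus and SiLU, and $T^{1.845\ldots}$ for GELU. The theorems also determine when a given frequency starts to be learned.

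**Corollary 2.1** (Onset of learning). *Take $d,P,y$ as in Theorem 1.3, but allow any $\tau\in(0,1)\setminus\{\gamma\}$. Put $\tau_*=\min(\tau,\nu+\Delta(\tau))$. For every $\varepsilon>0$, whp the loss decrease is at most $m^{-\Omega(1)}$ at time $m^{\tau_*-\varepsilon}$, and at least $m^{-\varepsilon}$ at time $m^{\tau_*+\varepsilon}$.*

The proof is in Appendix D. For softplus and SiLU, the onset time is, up to $m^{o(1)}$,
$$\min\Big\{e^{3(\pi^2k^2/2)^{1/3}},\ \ \alpha\,e^{\pi k/\sqrt{2\log m}}\Big\}.$$
The first term is the kernel's prediction. In the second, $\sqrt{2\log m}$ is the largest initial norm of a neuron.

## 3 Proof ideas

### 3.1 Proof ideas for Theorem 1.2

Put $r_t=y-f_t$, and let $W(t,t')^2=\frac1m\sum_i|\theta_i(t')-\theta_i(t)|^2$. Since $\frac d{dt}R(f_t)=-\|J_t^*r_t\|^2$, Cauchy–Schwarz gives, as in [COB19, BL23],
$$W(t,t')\le\frac1\alpha\int_t^{t'}\|J_s^*r_s\|\,ds\le\frac1\alpha\sqrt{(t'-t)\big(R(f_t)-R(f_{t'})\big)}.\tag{1}$$
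In particular, the flow exists for all time. Since $\sigma'$ and $\sigma''$ are bounded,
$$\|J_{t'}-J_t\|\le C\big(1+\max_i|a_i(t)|\big)W(t,t').\tag{2}$$
We compare the two flows in a norm adapted to the kernel.

**Lemma 3.1.** *Let $0<\lambda\le1/T$ and $\|u\|_*^2=\|J_0^*u\|^2+\lambda\|u\|^2$. Suppose that $\|(J_t-J_0)^*u\|\le\delta\|u\|_*$ for all $u$ and all $t\le T$, where $\delta\le\frac12$. Then*
$$\int_0^T\|r_t\|_*^2\,dt\le6\qquad\text{and}\qquad\sup_{t\le T}\|f_t-\bar f_t\|\le15\delta.$$

*Proof.* We have $\|r_t\|_*^2\le4(\|J_t^*r_t\|^2+\lambda\|r_t\|^2)$, whose integral is at most $4(\frac12+1)$. The error $u=f_t-\bar f_t$ satisfies $\dot u=-K_0u+(K_t-K_0)r_t$. Therefore
$$\tfrac12\tfrac d{dt}\|u\|^2\le\lambda\|u\|^2-\|u\|_*^2+3\delta\|u\|_*\|r_t\|_*\le\lambda\|u\|^2+\tfrac94\delta^2\|r_t\|_*^2.$$
Grönwall's inequality gives $\|u\|^2\le27e^2\delta^2$. ∎

**First attempt: an absolute bound.** Take $\lambda=1/T$ and use only $\|u\|\le\sqrt T\|u\|_*$. Then (1) and (2) give $\delta=O(T\log m/\alpha)$ whp, which recovers the bound of [BL23].

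**Second attempt: a bound that depends on the neuron.** Suppose that $\ell_k=\tau\log m$. A neuron with $|w|^2=2\beta\log m$ has amplitude about $m^{-I(\tau,\beta)}$ at frequency $k$, where
$$I(\tau,\beta)=\beta\,\Delta(\tau/\beta).$$
Such neurons form a fraction $m^{-\beta}$ of the network. So the kernel eigenvalue is about $\max_\beta m^{-\beta-2I(\tau,\beta)}=m^{-\tau}$, and the maximum is attained at some $\beta<\frac12$.

The largest neurons have $\beta=1$ and contribute almost nothing to the kernel. However, they feel a force $m^{-\Delta(\tau)}$ until this frequency is fitted at time $m^\tau$. They therefore move by about $m^{\tau-\Delta(\tau)}/\alpha$, which is small exactly when $\tau<\gamma$. Lemma A.4 turns this calculation into a bound for every dataset.

### 3.2 Proof ideas for Theorems 1.3 and 1.4

Above the threshold, a large neuron moves outward, and this increases the force on it. The difficulty is that the initial force is polynomially small, so the network's own output could overwhelm it. We show that the output stays small in the norm $\|\cdot\|_*$ until the first time that any neuron becomes polynomially large. We then show that this neuron is aligned with the target. It grows exponentially until the output is large enough to stop it.

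## 4 Discussion

The networks here have two layers and no biases, and the exponents depend on the Gaussian tail of the initialization. The relevant frequencies are polylogarithmic in $m$, so the asymptotics may emerge slowly in experiments.

Just above the threshold, we prove an $L^2$ error of $m^{-o(1)}$, and a constant error in the supremum norm on the circle. We do not prove that the network goes on to fit the target. Does the first escape trigger enough further escapes to do so? The thresholds for deep networks, for bounded activations, and for GELU in high dimension also remain open.

## A Proof of Theorem 1.2

### A.1 Notation and basic facts

Put $L=\log m$. A quantity is *negligible* if it is $O(m^{-C})$ for every $C$. For $u\in L^2(P)$, write
$$g_u(w)=\int u(x)\sigma(\langle w,x\rangle)\,dP(x),\qquad\|u\|_\tau^2=\|J_0^*u\|^2+m^{-\tau}\|u\|^2.$$
Each neuron obeys $\alpha\dot a=g_{r_t}(w)$ and $\alpha\dot w=a\nabla g_{r_t}(w)$.

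**The rate function.** The function $\Delta$ is strictly convex, with $\Delta(0)=\Delta'(0)=0$. Let $u_*=3$ for softplus and SiLU, and $u_*=\sqrt3\mu$ for GELU. In both cases $u_*>2$, $\Delta'(u_*)=\frac12$ and $1+2\Delta(u_*)=u_*$. Hence $1+2\Delta(u)\ge u$ for all $u$, and
$$\inf_{\beta>0}\big(\beta+2I(\tau,\beta)\big)=\tau.\tag{3}$$
For $0<\tau\le1$ and $\beta\ge\frac12$, differentiation gives
$$0<\partial_\tau I<\tfrac12,\qquad-1\le\partial_\beta I<0,\qquad\lim_{\beta\to\infty}I(\tau,\beta)=0.\tag{4}$$

**Gaussian tails.** If $d=o(L)$ and $0<\beta<\beta'\le\infty$ are fixed, the $\chi^2$ density gives $\Pr(2\beta L\le|w|^2\le2\beta'L)=m^{-\beta+o(1)}$. Likewise, whp all $|\theta_i(0)|^2\le(2+o(1))L$.

**Spherical harmonics** [AH12]. Let $\omega$ be the uniform probability measure. Let $\mathcal H_j$ be the space of harmonics of degree $j$, and $N_j$ its dimension. Let $Q_j$ be the Gegenbauer polynomial normalized by $Q_j(1)=1$. Write $s=|w|$ and $\hat w=w/s$. Every $Y\in\mathcal H_j$ satisfies $\|Y\|_\infty\le\sqrt{N_j}\|Y\|_{L^2(\omega)}$ and the Funk–Hecke formula
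$$\int\sigma(\langle w,x\rangle)Y(x)\,d\omega=\hat\sigma_j(s)Y(\hat w),\qquad\hat\sigma_j(s)=\int\sigma(sx_1)Q_j(x_1)\,d\omega.$$
Put $A_j=|\hat\sigma_j|$. The function $\sigma(z)-z/2$ is even and at least $c\min(z^2,1)$. So $A_j=0$ for odd $j\ge3$, $A_1(s)=s/(2d)$, and $c/d\le A_0(s)\le Cs$ for $s\ge1$.

**Polynomial approximation.** Let $D=\lceil L^2\rceil$. Each activation is analytic with linear growth on $|\operatorname{Im}z|\le1$. By Bernstein's theorem [DL93], on any interval $|z|\le C\sqrt L$ it is within negligible $C^2$ distance of a polynomial $\tilde\sigma$ of degree $D$.

A polynomial $U$ of degree $D$ on a ball of radius $S$ satisfies Markov's inequality $\sup|\nabla U|\le D^2\sup|U|/S$ [K28]. Hence, on a centered ball of radius $\Theta(\sqrt L)$,
$$\sup\big(|\nabla g_u|+\|\nabla^2g_u\|\big)\le m^{o(1)}\sup|g_u|+\text{negligible}\cdot\|u\|.\tag{5}$$

Let $\mathcal P$ be the space of polynomials of degree at most $D$ on the sphere. If $d=o(L/\log L)$, then $\dim\mathcal P\le(D+1)^d=m^{o(1)}$. Consequently,
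$$\|v\|_\infty\le m^{o(1)}\|v\|_{L^2(\omega)}\qquad(v\in\mathcal P).\tag{6}$$

### A.2 The harmonic coefficients of one neuron

For GELU, let $V=1$. For softplus and SiLU, let $V=\sum_{n\ge1}2E_n/n^2$, where the $E_n$ are independent standard exponentials. In the latter case,
$$\mathbb E\,e^{-V\xi^2/2}=\prod_n(1+\xi^2/n^2)^{-1}=\frac{\pi\xi}{\sinh\pi\xi},\tag{7}$$
so $\sqrt V G$ is logistic for an independent $G\sim N(0,1)$. Put $\sigma_0(z)=\mathbb E(z+\sqrt VG)_+$. Softplus equals $\sigma_0$, while SiLU and GELU equal $z\sigma_0'(z)$.

For even $k\ge2$, take $\chi^2_{k-1}$ independent of $V$ and define
$$p=\frac{k+d-1}2,\qquad\varrho_k=\frac{\Gamma(\frac d2)\Gamma(\frac{k-1}2)}{4\pi\,\Gamma(p+1)},\qquad H_k(s)=\mathbb E\Big(1-\frac{V\chi^2_{k-1}}{s^2}\Big)_+^p.$$
Note that $\varrho_k\le1$, and that $H_k(s)$ increases in $s$ and decreases in $k$.

**Lemma A.1.** *In every dimension, the degree-$k$ coefficient of $\sigma_0$ is $(-1)^{k/2+1}\varrho_k\,sH_k(s)$. For all three activations, $\hat\sigma_k$ has this sign, and*
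$$A_k(s)\ge\varrho_k\,sH_k(s).$$
*For $k\ge6$, moreover, $\frac12A_k(s)/s\le A_k'(s)\le(1+4p^2)\varrho_k$.*

*Proof.* By conditioning and scaling, it suffices to prove the formula for $V=1$. Differentiation verifies that
$$\sigma_0(z)=\sigma_0(0)+\frac z2+\frac1{4\sqrt\pi}\int_0^{1/2}(1-e^{-uz^2})u^{-3/2}\,du.$$
Write $k=2n$. Rodrigues' formula gives
$$\int x_1^{2n+2l}Q_k(x_1)\,d\omega=\frac{(n+l)!}{l!}\,\frac{(1/2)_{n+l}}{(d/2)_{2n+l}},$$
and the lower moments vanish. Expanding the exponential and using the beta integral,
$$\int e^{-vx_1^2}Q_k(x_1)\,d\omega=\frac{(-1)^n\Gamma(d/2)}{\sqrt{\pi v}\,\Gamma(p)}\int_0^\infty z^{n-1/2}e^{-z}(1-z/v)_+^{p-1}\,dz.$$
Set $v=us^2$, and integrate in $u$ using
$$\int_0^{1/2}u^{-2}\Big(1-\frac z{us^2}\Big)_+^{p-1}du=\frac{s^2}{pz}\Big(1-\frac{2z}{s^2}\Big)_+^p.$$
The remaining weight $z^{n-3/2}e^{-z}$ is $\Gamma(\frac{k-1}2)$ times the density of $\chi^2_{k-1}/2$. This proves the formula.

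Replacing $\sigma_0$ by $z\sigma_0'$ applies $s\,\partial_s$ to the coefficient. Put $\xi=V\chi^2_{k-1}/s^2$ and $z=2p\xi/(1-\xi)$, and let
$$h_0=(1-\xi)_+^p,\qquad h_1=\partial_s(sh_0)=(1+z)h_0,\qquad h_2=\partial_s(sh_1)=\big(1+(1-\tfrac1p)z^2\big)h_0.$$
Then $(A_k/s,A_k')$ equals $\varrho_k(\mathbb Eh_0,\mathbb Eh_1)$ for softplus and $\varrho_k(\mathbb Eh_1,\mathbb Eh_2)$ otherwise. We always have $h_1\ge h_0$. For $p>2$, we also have $h_2\ge h_1/2$ and $h_1,h_2\le1+4p^2$. ∎

**Lemma A.2.** *Let $s^2=(2\beta+o(1))L$ and $\ell_k=(\tau+o(1))L$, where $\beta>0$, $\tau\ge0$ and $k\ge2$ is even. If $d=o(L)$, then*
$$H_k(s)=m^{-I(\tau,\beta)+o(1)}.$$
*If $d=o(L/\log L)$, then $\varrho_k=m^{o(1)}$, and both $A_k(s)$ and $\sup_{s'\le s}A_k(s')$ equal $m^{-I(\tau,\beta)+o(1)}$. The last statement also holds for $k=0,1$.*

Since the lemma holds along all sequences, it is uniform for $(\tau,\beta)$ in compact sets.

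*Proof.* By monotonicity in $k$, we may assume $\tau>0$ when estimating $H_k$. Then $p=(1+o(1))k/2$.

In the logistic case, $k\asymp L^{3/2}$. Fix a small $\epsilon>0$. The event $|\chi^2_{k-1}/k-1|>\epsilon$ has negligible probability. For $\xi\le\epsilon$ we have $e^{-(1+\epsilon)p\xi}\le(1-\xi)_+^p\le e^{-p\xi}$, and for $\xi>\epsilon$ all three terms are negligible. So, up to negligible errors, $H_k(s)$ lies between the two values $\mathbb E\exp(-(1\pm3\epsilon)Vk^2/2s^2)$. By (7),
$$-\log H_k(s)=(1+o(1))\pi k/s=(I(\tau,\beta)+o(1))L.$$

For GELU, $k\asymp L$. Put $\sinh b=2k/s^2$. Laplace's method for $x=\chi^2_{k-1}/k$ gives
$$-\log H_k(s)=\frac k2\min_x\Big[x-1-\log x-\log\big(1-\tfrac x2\sinh b\big)\Big]+o(L).$$
The minimum is attained at $x=2/(1+e^b)$ and equals $b-\tanh(b/2)$. The main term is therefore $\frac{s^2}4(b\sinh b-\cosh b+1)=\frac{s^2}2\Delta(2\ell_k/s^2)$, as required.

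If $d=o(L/\log L)$, then $\varrho_k\ge c(k+d)^{-d/2-1}=m^{-o(1)}$, and Lemma A.1 gives the lower bound on $A_k$. For the upper bound, apply polynomial approximation to $\sigma_0$. It shows that the increasing function $\varrho_ks'H_k(s')$ is within negligible $C^1$ distance of a polynomial of degree $D$ on $[0,s]$. Markov's inequality then gives, for every even $k\ge2$,
$$\sup_{s'\le s}A_k(s')\le m^{o(1)}H_k(s)+\text{negligible}.\tag{8}$$
The cases $k=0,1$ follow from Section A.1. ∎

### A.3 The kernel at initialization

For the rest of Appendix A, assume $d=o(L/\log L)$. Let $K=\mathbb EK_0$, computed for $P=\omega$. By rotation invariance, $K$ acts on $\mathcal H_j$ as a scalar $\lambda_j$.

**Lemma A.3.** *(i) If $j$ is even or $j=1$, and $\ell_j=(\tau+o(1))L$ with $\tau\in[0,1]$, then $\lambda_j=m^{-\tau+o(1)}$. In particular, for fixed $d$ we have $\lambda_j=e^{-(1+o(1))\ell_j}$ as even $j\to\infty$.*

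*(ii) Let $P=\omega$ and $\lambda=m^{-\tau}$ with $\tau\in(0,1)$. Then whp*
$$\big\|(K+\lambda)^{-1/2}(K_0-K)(K+\lambda)^{-1/2}\big\|\le m^{(\tau-1)/2+o(1)}.$$

*Proof.* (i) For a unit vector $Y\in\mathcal H_j$,
$$\lambda_j=\mathbb E\big[g_Y(w)^2+|\nabla g_Y(w)|^2\big]\ge\mathbb EA_j(|w|)^2.$$
By Lemma A.2, a thin shell around $|w|^2=2\beta L$ gives the lower bound with exponent $\beta+2I(\tau,\beta)$. Optimize using (3).

For the upper bound, divide $\{|w|^2\le4L\}$ into regions $2(\beta-\epsilon)L\le|w|^2\le2\beta L$. By Lemma A.2, (5) and (6), each contributes at most $m^{\epsilon-\beta-2I(\tau,\beta)+o(1)}\le m^{\epsilon-\tau+o(1)}$. The exterior contributes at most $m^{-2+o(1)}$. Let $\epsilon\to0$. For the last assertion of (i), take $m=\lceil e^{\ell_j}\rceil$.

(ii) The operator $K_0$ is an average of independent positive operators $K^{\theta_i}$, each of trace at most $C(1+|\theta_i|^2)$. Put
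$$Z=(K+\lambda)^{-1/2}K^\theta(K+\lambda)^{-1/2}\,\mathbf 1\{|\theta|^2\le6L\}.$$
Whp the truncation affects no sample, and it changes the mean by at most $m^{\tau-3+o(1)}$. We have $\|Z\|\le CL/\lambda$ and $\mathbb EZ\preceq\mathrm{Id}$. Replacing $\sigma$ by $\tilde\sigma$ shows that the trace of $Z$ on $\mathcal P^\perp$ is negligible. Hence
$$\mathbb E\|Z\|_{\rm HS}^2\le CL\lambda^{-1}(\dim\mathcal P+1)=m^{\tau+o(1)}.$$
Chebyshev's inequality in Hilbert–Schmidt norm completes the proof. ∎

### A.4 The force on a neuron

**Lemma A.4.** *Fix $\tau\in(0,1)$ and $\beta\ge\frac12$. Whp, for every $P$, every $u\in L^2(P)$ and every $|w|\le\sqrt{2\beta L}+1$,*
$$|g_u(w)|+|\nabla g_u(w)|+\|\nabla^2g_u(w)\|\le m^{\tau/2-I(\tau,\beta)+o(1)}\|u\|_\tau.$$

*Proof.* By (5), it suffices to bound $g_u$. Let $v\in\mathcal P$ satisfy $\int vU\,d\omega=\int uU\,dP$ for all $U\in\mathcal P$. By (6), $\|v\|_{L^2(\omega)}\le m^{o(1)}\|u\|$.

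Define $g_v$ and $\|v\|_\tau$ using $\omega$. With $\tilde\sigma$ in place of $\sigma$, the functions $g_u$ and $g_v$ would coincide. So $g_u-g_v$ and its gradient are at most a negligible multiple of $\|u\|$ on balls of radius $O(\sqrt L)$. It follows that $\|v\|_\tau\le m^{o(1)}\|u\|_\tau$, and it remains to bound $g_v$.

Write $v=\sum_{j\le D}v_j$ with $v_j\in\mathcal H_j$. Lemma A.3(ii) gives $\sum_j(\lambda_j+m^{-\tau})\|v_j\|^2\le2\|v\|_\tau^2$. By Funk–Hecke,
$$|g_v(w)|\le m^{o(1)}\|v\|_\tau\max_j\frac{A_j(|w|)}{\sqrt{\lambda_j+m^{-\tau}}}.$$
Put $\tau_j=\ell_j/L$. If $\tau_j\le\tau$, Lemmas A.2 and A.3 bound the ratio by $m^{\tau_j/2-I(\tau_j,\beta)+o(1)}$, and this exponent increases in $\tau_j$ by (4). If $\tau_j>\tau$, use (8), the monotonicity of $H_j$ in $j$, and the term $m^{-\tau}$. In both cases the ratio is at most $m^{\tau/2-I(\tau,\beta)+o(1)}$. ∎

### A.5 Completing the proof

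Let $T=m^\tau$ with $\tau<\gamma$. We apply Lemma A.4 with parameter $\gamma$, so all events used depend only on the initialization. Stop the flow at time $T$, or earlier if some neuron has moved by $1$.

Before this time, $(J_t-J_0)^*u$ is controlled by the displacements and by the Hessian of $(a,w)\mapsto a\,g_u(w)$. For neurons with $|w_i(0)|^2\le\frac32L$, use Lemma A.4 with $\beta=\frac34$, together with $W(0,t)^2\le m^\gamma/\alpha^2$. The other neurons form a fraction at most $m^{-3/4+o(1)}$. Their Hessians are at most $m^{o(1)}\|u\|\le m^{\gamma/2+o(1)}\|u\|_\gamma$. Since $\gamma-\nu=I(\gamma,1)$, we obtain
$$\|(J_t-J_0)^*u\|^2\le m^{o(1)}\Big(m^{2I(\gamma,1)-2I(\gamma,3/4)}+m^{\gamma-3/4}\Big)\|u\|_\gamma^2.$$
Both exponents are negative, by (4) and $\gamma<0.59$. Neither depends on $\tau$. Lemma 3.1 now gives $\|f_t-\bar f_t\|\le m^{-2c}$ and $\int\|r_t\|_\gamma^2\,dt\le6$ up to the stopping time.

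Next, apply Lemma A.4 with $\beta$ arbitrarily close to $1$ from above. Every neuron satisfies
$$|\theta_i(t)-\theta_i(0)|\le\alpha^{-1}m^{\gamma/2-\Delta(\gamma)+o(1)}\sqrt{6T}=m^{(\tau-\gamma)/2+o(1)}<1.$$
So the stopping time is $T$.

Finally, $f_t$ and $\bar f_t$ are uniformly within negligible distance of $\mathcal P$. For $P=\omega$, the supremum bound therefore follows from (6). ∎

## B Proof of Theorem 1.3

Let $P=\omega$. We work on the event that all $|\theta_i(0)|\le L$, so (1) gives
$$|\theta_i(t)|\le2m\qquad(t\le m).\tag{9}$$
We also use
$$\tfrac d{dt}\|f_t\|^2=2\langle J_t^*f_t,J_t^*(y-f_t)\rangle\le\tfrac12\|J_t^*y\|^2,\tag{10}$$
which holds equally for $\bar f_t$ with $J_0$ in place of $J_t$.

### B.1 Growth of an aligned neuron

In this subsection the dimension is arbitrary, and $y\in\mathcal H_k$ is a unit vector with $k\ge6$ even. Put $Y=(-1)^{k/2+1}y$, so that $g_y(w)=A_k(s)Y(\hat w)$. For a neuron $(a,w)$, define
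$$\psi(s)=A_k(s)/s,\qquad q=\operatorname{sign}(a)\,Y(\hat w).$$

**Lemma B.1.** *Suppose that at time $t_0$ a neuron has $a\ne0$, $s=s_0\ge1$ and $q=q_0>0$. Suppose that on an interval $[t_0,t']\subset[0,m]$,*
$$|g_{f_t}(w)|/|w|+|\nabla g_{f_t}(w)|\le(q_0/L)\,\psi(|w|)\qquad\text{for all }|w|\ge s_0.$$
*Then, on this interval, $|a|$ and $s$ increase, $a^2-5s^2$ does not increase, $q\ge q_0/2$, and*
$$\frac d{dt}\log(|a|s)\ge\frac{q_0\,\varrho_kH_k(s_0)}{4\alpha}.$$

*Proof.* By symmetry, assume $a>0$. Put $\delta=q_0/L$, and let $\nabla Y$ be the spherical gradient. With errors $|e_j|\le\delta$, the dynamics read
$$\alpha\dot a=s\psi(q+e_1),\qquad\alpha\dot s=a(A_k'q+\psi e_2),\qquad\alpha\dot q=\frac{a\psi}s\langle\nabla Y,\nabla Y+e_3\rangle.$$
As long as $q\ge q_0/2\ge4\delta$, Lemma A.1 gives
$$\tfrac34s\psi q\le\alpha\dot a\le\tfrac54s\psi q,\qquad\alpha\dot s\ge\tfrac14a\psi q,\qquad\alpha\dot q\ge-\frac{a\psi\delta^2}{4s}.$$
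Hence $q^2+2\delta^2\log s$ does not decrease. By (9), $q^2\ge q_0^2(1-O(1/L))$, so $q$ never reaches $q_0/2$. The monotonicity statements follow from the same inequalities. Finally,
$$\alpha\tfrac d{dt}\log(as)\ge\tfrac14\psi q\,(s/a+a/s)\ge\tfrac12\psi q,$$
and $\psi(s)\ge\varrho_kH_k(s_0)$. ∎

**Lemma B.2.** *Fix $\kappa\in(0,\frac18)$ and let $\bar a\ge1$. Suppose that at a time $t_1\le m/2$,*
$$\|f_{t_1}\|\le m^{-3\kappa},\qquad\|J_{t_1}^*y\|^2\le m^{-7\kappa}/\alpha,\qquad\max_i|a_i|\le\bar a.$$
*Suppose also that some neuron then has $|a|\ge1/m$, $s\ge1$ and $q\varrho_kH_k(s)\ge m^{-\kappa}$. Then the loss decreases by at least $m^{-9\kappa}\bar a^{-2}$ during $[t_1,t_1+\alpha m^{2\kappa}]$.*

*Proof.* For $|w|\ge1$, we have
$$|g_f(w)|/|w|+|\nabla g_f(w)|\le C\|f\|.\tag{11}$$
If $\|f_t\|\le m^{-2\kappa}$ throughout the interval, Lemma B.1 would apply. Then $|a|s$ would grow by a factor $\exp(m^\kappa/4)$, contradicting (9). So $\|f_t\|>m^{-2\kappa}$ at some time in the interval.

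Let $\mathcal D$ be the loss decrease. By (1) and (2), $\|J_t-J_{t_1}\|^2\le C\bar a^2m^{2\kappa}\mathcal D/\alpha$. Integrating (10) gives
$$m^{-4\kappa}\le m^{-6\kappa}+m^{-5\kappa}+C\bar a^2m^{4\kappa}\mathcal D,$$
which proves the claim. ∎

### B.2 A sharper bound on the circle

The next lemma requires only $\alpha\ge1$ and large $k,m$. Parametrize the circle by an angle $\vartheta$, and let $\varphi$ be the angle of $w$.

**Lemma B.3.** *Let $d=2$ and fix $c_1>0$. Let*
$$y=\sqrt2\sum_j(-1)^{j/2+1}b_j\cos j\vartheta,\qquad b_j\ge0,\quad\sum_jb_j^2=1,$$
*where $j$ ranges over the even integers in $[k,2k]$. Suppose that at time $t_1$ a neuron has $a\ge1/m$, $s\ge k^3$ and $|\varphi|\le1/(2k)$. Put $t'=t_1+\alpha k^2L^2$, and suppose that $t'\le m$ and $\|K_t-K\|\le e^{-c_1\ell_k}$ on $[0,t']$. Then at some $t\in[t_1,t']$,*
$$M_t:=\min\big(\|f_t\|_\infty,\sqrt k\,\|f_t\|\big)\ge c\sum_jb_j,$$
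*where $c>0$ depends only on $c_1$.*

*Proof.* We first show that the low frequencies of $f_t$ are small. Take $n=\lfloor\xi k\rfloor$, where the constant $\xi\in(0,1)$ is small enough that $\ell_n\le c_1\ell_k/2$. Let $\Pi_j$ project onto $\mathcal H_j$. For $j\le n$,
$$\tfrac d{dt}\Pi_jf_t=-\lambda_j\Pi_jf_t+\Pi_j(K_t-K)r_t.$$
So $\|\Pi_jf_t\|\le e^{-c_1\ell_k}/\lambda_j$ if $j$ is even or $j=1$, and the other components vanish. By Lemma A.3(i), the part of $f_t$ of degree at most $n$ has norm at most $e^{-c_1\ell_k/3}$.

Next we bound the force exerted by $f_t$ when $s\ge k^3$. Let $F(\vartheta)=(\cos\vartheta)_+$. The functions $\sigma(z)-z_+$ and $z\sigma'(z)-z_+$ are bounded. Hence $g_{f_t}/s$ and $\partial_sg_{f_t}$ equal $\langle f_t,F(\cdot-\varphi)\rangle$ up to $O(1/s)$. Similarly, $s^{-1}\partial_\varphi g_{f_t}$ equals $-\langle f_t,F'(\cdot-\varphi)\rangle$ up to $O(s^{-1/2})$.

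Since $F'$ has bounded variation, Jackson's theorem [DL93] approximates $F$ and $F'$ by trigonometric polynomials of degree $n$, with $L^1$ errors $O(n^{-2})$ and $O(n^{-1})$. Fourier truncation gives $L^2$ errors $O(n^{-3/2})$ and $O(n^{-1/2})$. All these polynomials have $L^2$ norm $O(\sqrt n)$, so their pairings with $f_t$ are $o(k^{-2})$. Therefore
$$|g_{f_t}|/s+|\partial_sg_{f_t}|\le(CM_t+o(1))k^{-2},\qquad|\partial_\varphi g_{f_t}|/s\le(CM_t+o(1))k^{-1}.$$

We compare this with the force exerted by $y$. We have $g_y=\sqrt2\sum_jb_jA_j(s)\cos j\varphi$. Both $A_j/s$ and $A_j'$ equal $\varrho_j+O(1/s)$, where $\varrho_j=1/(\pi(j^2-1))$. Put $B=\sum_jb_j\ge1$. In the sector $s\ge k^3$, $|\varphi|\le1/(2k)$, both $g_y/s$ and $\partial_sg_y$ are at least $c'Bk^{-2}$. On the two sides of the sector, $s^{-1}\partial_\varphi g_y$ points inward and has size at least $c'Bk^{-1}$.

Suppose that $M_t<cB$ throughout $[t_1,t']$, for a small constant $c$. Then the neuron stays in the sector, and $as$ grows at rate $\Omega(1/(\alpha k^2))$. It gains a factor $e^{\Omega(L^2)}$, contradicting (9). ∎

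### B.3 The first escape

Fix $\eta>0$ sufficiently small in terms of $\nu,\tau,\varepsilon$. Abbreviate $\Delta=\Delta(\tau)=I(\tau,1)$, and put
$$b=\tfrac13\big(I(\tau,1-\eta)-\Delta\big),\qquad\zeta=b/24,\qquad T=\alpha m^{\Delta+\zeta},\qquad\lambda=m^{-\tau}.$$
By (4), $0<b\le\eta/3$ and $\Delta<\tau/2$.

Call a neuron *extreme* if $|w_i(0)|^2>2(1-\eta)L$, and *ordinary* otherwise. Whp there are at most $m^{\eta+o(1)}$ extreme neurons. Let $t_1$ be the minimum of $T$ and the first time that an extreme neuron has norm $m^\eta$.

By Lemma A.3, $\|u\|_\tau=(1+o(1))\|(K+\lambda)^{1/2}u\|$ for all $u$. In particular, $\|y\|_\tau=m^{-\tau/2+o(1)}$.

**Step 1: the output is small until $t_1$.** Put $E_t=(K+\lambda)^{-1/2}(K_t-K)(K+\lambda)^{-1/2}$. We claim that, for $t\le t_1$,
$$\|f_t\|_\tau\le m^{-b-\tau/2},\qquad\|E_t\|\le m^{-2b},\qquad\max_{i\text{ ordinary}}|\theta_i(t)-\theta_i(0)|\le m^{-2b}.\tag{12}$$
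These hold at $t=0$. By continuity, it suffices to derive them on any initial interval on which $\|f_t\|_\tau\le\|y\|_\tau$, $\|E_t\|\le1$, and ordinary neurons have moved by at most $1$.

On such an interval, $\|r_t\|_\tau$ and $\|J_t^*r_t\|$ are at most $m^{-\tau/2+o(1)}$. So (1) gives
$$W(0,t)\le m^{\Delta-\tau/2+\zeta+o(1)}.\tag{13}$$
Apply Lemma A.4 with $\beta=1-\eta$. Each ordinary neuron moves by at most
$$(T/\alpha)\,m^{-I(\tau,1-\eta)+o(1)}=m^{-3b+\zeta+o(1)}.$$
By the Hessian bound and (13), the ordinary neurons' part of $(J_t-J_0)^*u$ has norm at most $m^{-3b+\zeta+o(1)}\|u\|_\tau$. The extreme neurons contribute at most $m^{3\eta-1+o(1)}$ to $K_t$ or $K_0$, and hence at most $m^{3\eta+\tau-1+o(1)}$ to $E_t-E_0$. Together with Lemma A.3(ii), these bounds give $\|E_t\|\le m^{-2b}$.

The function $z_t=(K+\lambda)^{1/2}f_t$ satisfies
$$\dot z_t=-Kz_t+\lambda_k(K+\lambda)^{1/2}y+(K+\lambda)E_t(K+\lambda)^{1/2}r_t.$$
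We have $\|Ke^{-sK}\|\le\min(\|K\|,1/s)$, $\|K\|=O(d)$ and $\lambda T\le1$. Thus $\int_0^T\|(K+\lambda)e^{-sK}\|\,ds=O(L)$, and Duhamel's formula gives
$$\|z_t\|\le C\big(T\lambda_k+Lm^{-2b}\big)\|y\|_\tau.$$
Since $T\lambda_k=m^{\tau'-\tau+\zeta+o(1)}\le m^{-2b}$, this proves (12).

**Step 2: the target dominates the force.** For $t\le t_1$ and all $|w|\ge\sqrt L$,
$$|g_{f_t}(w)|/|w|+|\nabla g_{f_t}(w)|\le m^{-b/2}\psi(|w|).\tag{14}$$
To see this, write $|w|^2=2\beta L$, and use (4) to fix $\beta_1$ with $I(\tau,\beta_1)\le b/4$.

For $\beta\le\beta_1$, apply Lemma A.4 on an arbitrarily fine finite grid of values of $\beta$. By (12), the left side of (14) is at most $m^{-b-I(\tau,\beta)+o(1)}$, while $\psi=m^{-I(\tau,\beta)+o(1)}$.

For $\beta>\beta_1$, Lemmas A.1 and A.2 give $\psi\ge m^{-b/4-o(1)}$. Here (11) suffices, because (12) implies $\|f_t\|\le m^{-b}$.

**Step 3: an escape occurs.** Since $\|Y\|=1$ and $\|Y\|_\infty\le m^{o(1)}$, the set $\{|Y|\ge\frac12\}$ has measure at least $m^{-o(1)}$. So whp some neuron starts with $|a|\ge1$, $q\ge\frac12$ and $s^2\ge(2-\zeta)L$.

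By (14), Lemma B.1 applies to this neuron on $[0,t_1]$. By (4) and Lemma A.2, its growth rate is at least $m^{-\Delta-\zeta/2-o(1)}/\alpha$. Growth at this rate until time $T$ would contradict (9). Hence $t_1<T$.

**Step 4: the first neuron to escape is aligned.** Consider a neuron with norm $m^\eta$ at time $t_1$. It need not be the neuron of Step 3. Put $s_-=\sqrt{2(1+\zeta)L}$, which whp exceeds every initial radius. For $|w|\le s_-+1$, Lemma A.4 and (4) give
$$|g_{r_t}(w)|,\ A_k'(|w|),\ \psi(|w|)\ \le\ m^{-\Delta+\zeta+o(1)}.$$
The last two bounds use $u=y$ and $\|Y\|_\infty\ge1$.

It follows that $|a|\le m^{3\zeta}$ until $s$ first reaches $s_-+1$. So the neuron crosses $[s_-,s_-+1]$ before $t_1$. At some time $t_0$ during its first crossing, $\dot s\ge1/T$. At that time, (14) gives
$$m^{-\Delta-\zeta}\le\alpha\dot s\le|a|\,m^{-\Delta+2\zeta}\big(\max(q,0)+m^{-b/2}\big).$$
Since $|a|\le m^{3\zeta}$, $|q|\le m^{o(1)}$ and $b/2=12\zeta$, we conclude that $q\ge m^{-7\zeta}$ and $|a|\ge m^{-4\zeta}$.

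Lemma B.1 now applies on $[t_0,t_1]$. At time $t_1$, it gives $q\ge\frac12m^{-7\zeta}$, $|a|\ge m^{-4\zeta}$ and $a^2\le m^{6\zeta}+5s^2$. Therefore $s\ge m^\eta/3$. By monotonicity of $H_k$ and (4), this implies $\varrho_kH_k(s)=m^{-o(1)}$.

### B.4 Completing the proof

*Part (a).* We have $\|J_0^*y\|^2\le m^{-\tau+o(1)}$. The bound on $\|\bar f_t\|^2$ follows from (10). The bound on the loss follows because $\|J_0^*(y-\bar f_t)\|$ does not increase.

For $t\le t_1$, Lemma A.4 shows that a neuron within distance $1$ of its start has speed at most $m^{-\Delta+o(1)}/\alpha=m^{-\tau'+o(1)}$. So $t_1\ge m^{\tau'-o(1)}$ for each admissible $\eta$. Fixing one $\eta$ independently of $\varepsilon$, (12) gives $\|f_t\|\le m^{-c}$.

*Part (b).* This follows from (12) and Step 3.

*Part (c).* By (12) and Step 4, Lemma B.2 applies at $t_1$ with $\kappa=8\zeta$ and $\bar a=m^\eta$. So at $t_2=t_1+\alpha m^\eta$,
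$$\|f_{t_2}\|\ge R(0)-R(f_{t_2})\ge m^{-72\zeta-2\eta}\ge m^{-3\eta}.$$
By (a), $\|\bar f_t\|\le m^{-(\tau-\tau')/3}$ for $t\le t_2$. This gives the lower bound on the error.

By (13) and (1), for $t\le t_2$,
$$W(0,t)\le m^{\Delta-\tau/2+\zeta+o(1)}+m^{(\eta-\nu)/2+o(1)}.$$
Since $\|J_0\|\le m^{o(1)}$, (2) gives $\|K_t-K_0\|\le m^{-c}$, with $c$ independent of small $\eta$.

*Part (d).* After a sign change and a rotation, the neuron of Step 4 has $a>0$ and $q=\sqrt2\cos k\varphi$, with $|\varphi|<\pi/(2k)$. Suppose that $s\ge k^3$ and $|\varphi|\ge1/(2k)$. Then $|\nabla Y|\ge2k/3$ and $A_k'=(1+o(1))\psi$, so the equations in the proof of Lemma B.1 give
$$\alpha\dot q\ge\frac{k^2}3\,\frac{a\psi}s,\qquad\alpha\frac{\dot s}s\le2\,\frac{a\psi}s.$$
Thus $dq/d\log s\ge k^2/6$. The neuron therefore enters the sector $|\varphi|\le1/(2k)$ before $s=2k^3$, and stays there until $t_1$.

Part (c) and Lemma A.3(ii) supply the kernel hypothesis of Lemma B.3, and $\alpha k^2L^2\le t_2-t_1$. That lemma, with $b_k=1$, gives a time at which $\|f_t\|_\infty\ge c$ and $\|f_t\|\ge ck^{-1/2}$. By (a), (6) and polynomial approximation, $\bar f_t$ is polynomially small in both norms. ∎

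## C Proof of Theorem 1.4

**Part (a).** If the data lie in a coordinate subspace, the other coordinates of $w$ play no role. So we may take $d=\lfloor\frac52\tau L/\log L\rfloor$ and $P=\omega$. Let $k$ be an even integer nearest to $L^{7/5}$, and choose $y$ so that $Y=\sqrt{N_k}\,Q_k(x_1)$. Since $(k/d)^d=m^{\tau+o(1)}$, Stirling's formula gives
$$N_k=m^{\tau+o(1)},\qquad\varrho_k=m^{-\tau/2+o(1)}.$$
By Lemma A.1,
$$\mathbb E\|J_0^*y\|^2=\mathbb E\big[A_k^2+A_k'^2+k(k+d-2)A_k^2/s^2\big]\le m^{-\tau+o(1)}.$$
So whp $\|J_0^*y\|^2\le m^{-\tau+o(1)}$, and (10) gives the bound on $\bar f_t$.

We next find a cap on which $Y$ is large. Put $\Lambda=k(k+d-2)$ and $u(\vartheta)=Q_k(\cos\vartheta)$. By the Gegenbauer equation, $v=-u'/u$ satisfies
$$v'=v^2-(d-2)v\cot\vartheta+\Lambda,\qquad v(0)=0.$$
For $\vartheta\le\vartheta_0:=d/(4k)$, the right side is negative at $v=\sqrt\Lambda$. Hence $v\le\sqrt\Lambda$ and $u\ge e^{-d}=m^{-o(1)}$ on $[0,\vartheta_0]$.

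This cap has measure at least $cd^{-1/2}\sin^{d-1}\vartheta_0=m^{-\tau-o(1)}$. So whp some neuron starts in it with $a\ge1$ and $s^2\ge(1-\tau)L$. Since $\ell_k=o(L)$, Lemma A.2 gives $H_k(s)=m^{-o(1)}$. Thus $q\varrho_kH_k(s)\ge m^{-o(1)}$. Apply Lemma B.2 with $t_1=0$, $\bar a=L$ and small $\kappa$.

**Part (b).** Let $k$ be the least even integer with $\ell_k\ge2\log\alpha$, and let $m=\lceil e^{k^6}\rceil$. Take $y$ as in Lemma B.3 with all $b_j$ equal, so that $\sum_jb_j\ge\sqrt{k/2}$. Since $\Pr(s\ge k^3)=e^{-k^6/2}$, whp some neuron satisfies the hypotheses of that lemma at $t_1=0$.

Chebyshev's inequality gives $\|K_0-K\|\le m^{-1/3}$ whp. For $t\le\alpha k^2L^2=\alpha\operatorname{polylog}\alpha$, (1) and (2) then give
$$\|K_t-K\|\le\alpha^{-1/2+o(1)}\le e^{-\ell_k/5}.$$
By Lemma B.3, $\|f_t\|\ge c$ at some such time. On the other hand, Lemma A.3(i) gives $\|J_0^*y\|^2\le\alpha^{-2+o(1)}$, so (10) yields $\|\bar f_t\|=o(1)$. ∎

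## D Deferred details from Section 2

*Proof of Corollary 2.1.* For $\tau>\gamma$, use Theorem 1.3(a,c) and the monotonicity of the loss.

For $\tau<\gamma$, monotonicity lets us assume $\tau+\varepsilon<\gamma$. By Theorem 1.2, it then suffices to study $\bar f_t$. Its loss decreases by at most $t\|J_0^*y\|^2\le t\,m^{-\tau+o(1)}$. At $t=m^{\tau+\varepsilon}$, Lemma A.3 with $\lambda=1/t$ gives
$$\|y-\bar f_t\|^2\le\langle y,(\mathrm{Id}+tK_0)^{-1}y\rangle\le\frac2{1+t\lambda_k}=o(1).\qquad∎$$
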